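# Beyond Locally-Forward Description Logics: A Dichotomy for Conjunctive Query Entailment in Pattern Extensions of $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of entailment of (unions of) conjunctive queries in all extensions of $\mathcal{ALC}$ by *patterns*, i.e. constructors asserting a match of a connected rooted graph with a concept at every node. For every set of patterns the problem is ExpTime-complete or 2ExpTime-complete, over both finite and arbitrary models. The hard case occurs exactly when the patterns can imitate self-loops. For sets closed under substitution of role names, the easy patterns are precisely the *levelled* ones. These may contain undirected cycles and inverse roles, so the easy side includes logics that are not locally-forward. The same criterion classifies all extensions of $\mathcal{ALCH}$ by finitely many homomorphism-preserved first-order constructors.

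In the presence of number restrictions and role conjunctions we obtain a converse to the spoiler technique. For finitely many first-order constructors that look only a bounded number of steps forward, finite entailment is ExpTime-complete if they are all invariant under unravelling of finite structures, and 2ExpTime-hard otherwise.

## 1 Preliminaries

We use standard notation for description logics (DLs) [BHLS17].

**DLs.** A knowledge base (KB) consists of a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$ and a finite non-empty ABox of assertions $C(a)$, $r(a,b)$ and $\neg r(a,b)$. Different individual names may denote the same element. A GCI is *propositional* if it mentions no role. The logic $\mathcal{ALCH}$ adds role inclusions $r\sqsubseteq s$ to $\mathcal{ALC}$. The logic $\mathcal{ALCN}^{\cap}$ adds the concepts $\exists(r_1\cap\dots\cap r_k).C$ and $({\le}\,n\,r)$, with $n$ written in unary.

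**Graphs and walks.** A *structure* is an interpretation without individual names. A pair in the extension of a role name $r$ is an *$r$-edge*. Adjacency and connectedness disregard the direction of edges. A *word* is a sequence $\rho_1\dots\rho_n$ of letters $r$ or $r^-$. It *labels* the *walk* $d_0,\dots,d_n$ if $(d_{i-1},d_i)$ is an $r$-edge whenever $\rho_i=r$, and $(d_i,d_{i-1})$ is an $r$-edge whenever $\rho_i=r^-$. Its *net length* is the number of letters of the first kind minus the number of letters of the second.

**Patterns.** A *pattern* $P$ is a finite connected structure over role names, with at least one edge and a distinguished *root*. Given concepts $C_v$ for all $v\in P$, we form the concept $\langle P\rangle(C_v)_{v\in P}$. It holds at $d$ in $\mathcal I$ if some homomorphism $h\colon P\to\mathcal I$ sends the root to $d$ and each $v$ into $C_v^{\mathcal I}$. We call $h$ a *witness*.

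The *edge pattern* $r(x,y)$, rooted at $x$, expresses $\exists r.C$. A *pattern set* is any set $\Gamma$ of patterns containing all edge patterns, and $\mathcal{ALC}(\Gamma)$ is $\mathcal{ALC}$ with the constructors $\langle P\rangle$ for $P\in\Gamma$. Patterns are written out in the input. Inputs are assumed to be well-formed, so $\Gamma$ need not be decidable. For instance, parallel edges give $\mathcal{ALC}^\cap$, the patterns $r(y,x)$ give $\mathcal{ALCI}$, and the patterns $r(x,x)$ give $\mathcal{ALC}_{\mathsf{Self}}$.

**Queries.** A conjunctive query (CQ) is a conjunction of atoms $A(x)$ and $r(x,y)$. We also view it as a structure, so that its *matches* are homomorphisms. A UCQ is a disjunction of CQs. A *countermodel* for $\mathcal K$ and $q$ is a model of $\mathcal K$ without a match of $q$. We write $\mathcal K\models q$ if there is no countermodel, and speak of *finite entailment* if there is no finite one.

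**Decision problems.** CQ entailment is ExpTime-complete for $\mathcal{ALC}$, and Lutz's spoiler technique keeps this bound for $\mathcal{ALCHQ}$ [Lut08b]. It is 2ExpTime-hard with inverse roles [Lut08a], nominals [NOS16], self-loops [BR22] or transitive roles [ELOS09, IJMM25].

The closest earlier work is that of Bednarczyk [Bed21] and of Bednarczyk and Rudolph [BR23]. They reduce UCQ entailment to exponentially many satisfiability tests for all *locally-forward* DLs, roughly those with countermodels that locally resemble forests whose edges point away from the roots. This condition is sufficient, while each lower bound above concerns one particular feature. We know of no earlier condition that is necessary and sufficient for a general class of constructors.

We use two known results.

**Fact 1.1** ([BR22]). *CQ entailment is 2ExpTime-hard for $\mathcal{ALC}_{\mathsf{Self}}$-KBs without negated role assertions.*

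**Fact 1.2.** *For every $\Gamma$, finite and unrestricted UCQ entailment for $\mathcal{ALC}(\Gamma)$ coincide and are in 2ExpTime. This remains true with role inclusions and finitely many constructors defined by existential positive formulae.*

Indeed, guarded negation first-order logic has the finite model property and its satisfiability problem is in 2ExpTime [BCS15]. After naming subconcepts, $\mathcal K\wedge\neg q$ translates into it in polynomial time. Individual names are quantified existentially, and negated role assertions receive a fresh guard.

## 2 Query entailment in $\mathcal{ALC}$ with patterns

We first define the property that separates the easy pattern sets from the hard ones.

**Definition 2.1** (selfless). A *$\Gamma$-cactus* is a structure obtained from a single element, its *root*, in finitely many steps. Each step attaches a fresh copy of a pattern from $\Gamma$ by identifying the root of the copy with an existing element.

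A word is *closed* if in some $\Gamma$-cactus it labels a walk from the root to the root. It is *open* if in some $\Gamma$-cactus it labels a walk from the root to another element. The set $\Gamma$ is *selfless* if no word is both closed and open.

In $\mathcal{ALC}_{\mathsf{Self}}$ the word $r$ is both closed and open, and in $\mathcal{ALCI}$ so is $r^-r$. When role names can be substituted freely, selflessness will reduce to the following property of single patterns.

**Definition 2.2** (levelled). A rooted structure is *levelled* if there is a function $\mathrm{lev}$ into $\mathbb N$ such that $\mathrm{lev}(e)=\mathrm{lev}(d)+1$ for every edge $(d,e)$, and the root is the only element of level $0$.

**Example 2.3.** The *diamond* $r(x,y),\,s(y,z),\,r'(x,y'),\,s'(y',z)$, rooted at $x$, is levelled. With four disjoint arguments it forces an element with two predecessors, so a logic containing it is not locally-forward. The pattern expressing $\exists r.\exists s.\exists t^-.C$ as a single constructor is also levelled. The pattern for $\exists r.\exists t^-.C$ is not.

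### 2.1 An informal explanation of the dichotomy

As for the unary negation fragment [CS13], countermodels can be built by attaching patterns to the ABox over and over. An algorithm has to remember, at each element $d$, which parts of the query can be matched below $d$ with their boundary sent to $d$. In general there are exponentially many such parts, and hence doubly exponentially many sets of them.

Suppose that two different parts are entered through the same atom. Then some path of the query returns to $d$ in one match and stays below $d$ in the other, so its word is both closed and open. For selfless $\Gamma$ there are therefore only linearly many parts (Step II). We combine them by type elimination (Step III), borrowing the idea of splittings from [Lut08b] and that of marking elements with subqueries from the knot technique [EOS12].

Conversely, a word that is both closed and open behaves like a role which the KB can turn into a loop or into a proper edge. This gives a reduction from $\mathcal{ALC}_{\mathsf{Self}}$ (Step IV).

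### 2.2 Step I: Rule systems

A *rule* is a GCI $A\sqsubseteq\langle P\rangle(B_v)_{v\in P}$ in which $A$ and all $B_v$ are concept names. A *rule system* consists of an ABox without complex concepts and finitely many propositional GCIs, rules and connected *forbidden* CQs. Its *models* satisfy the axioms and have no match of a forbidden CQ.

**Lemma 2.4.** *Given an $\mathcal{ALC}(\Gamma)$-KB $\mathcal K$ and a UCQ $q$, one can list in exponential time rule systems of polynomial size, with patterns from $\Gamma$, such that $\mathcal K\not\models q$ iff one of them has a model.*

*Proof.* For each subconcept $C$ take fresh names $X_C$ and $\overline X_C$ with $\overline X_C\equiv\neg X_C$, and restate the axioms of $\mathcal K$ using these names. If $C$ is a concept name or a Boolean combination, define $X_C$ by propositional GCIs.

If $C=\langle P\rangle(C_v)_{v}$, add the rule $X_C\sqsubseteq\langle P\rangle(X_{C_v})_v$. Also forbid the CQ made of the edges of $P$, the atoms $X_{C_v}(v)$ and the atom $\overline X_C$ on the root. Together these force $X_C\equiv C$.

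Finally, choose one connected component of each disjunct of $q$ and forbid it. The list ranges over all such choices. ∎

### 2.3 Step II: A query has few pieces

In this step and the next we fix a rule system whose patterns belong to a selfless set $\Gamma$. No pattern of $\Gamma$ has an $r$-loop at its root, as otherwise $r$ would be both closed and open.

Let $Q$ be the disjoint union of the forbidden CQs, and $|Q|$ its number of atoms. For a set $S$ of variables, let $\partial S$ be the set of variables outside $S$ that are adjacent to $S$. Let $Q[S]$ consist of the atoms that mention a variable from $S$.

**Definition 2.5** (piece). A *piece* is a connected set $S$ of variables with $\partial S\neq\emptyset$ such that the role atoms of $Q[S]$ have a match in some cactus built from the patterns of the rules, sending $\partial S$ to the root and $S$ to other elements.

**Lemma 2.6.** *There are at most $2|Q|$ pieces, and they can be computed in exponential time.*

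*Proof.* Every piece $S$ has adjacent variables $x\in\partial S$ and $y\in S$. There are at most $2|Q|$ ordered pairs of adjacent variables, so it suffices to show that $(x,y)$ determines $S$.

Suppose that $(x,y)$ serves two pieces $S$ and $S'$, with matches $h$ and $h'$, and that $S'\not\subseteq S$. As $S'$ is connected, there is a walk within $S'$ from $y$ to a variable outside $S$. Stop at the first such variable $z$. Then $z\in\partial S\cap S'$. Each atom used by the walk $x,y,\dots,z$ mentions a variable of $S\cap S'$, so both matches preserve it. Under $h$ the walk leads from the root to the root, and under $h'$ from the root to another element. Its word is both closed and open, a contradiction.

For the computation, note that the image of $Q[S]$ is connected and contains the root. Hence the pattern copies containing its edges already form a cactus, and there are at most $|Q|$ of them. We try all sets $S$, all cacti with at most $|Q|$ copies, and all maps. ∎

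### 2.4 Step III: Tiles and the algorithm

A *type* is a set of pieces and concept names of the rule system whose concept names satisfy the propositional GCIs. A *typed structure* $(H,\tau)$ is a structure $H$ over role names with a type $\tau(d)$ for every element $d$. We let $d$ satisfy $A$ iff $A\in\tau(d)$.

**Definition 2.7** (splitting). Let $W$ be a piece or the variable set of a forbidden CQ, in which case $\partial W=\emptyset$. A *splitting* of $W$ over $(H,\tau)$ is a map $g\colon U\cup\partial W\to H$, where $\emptyset\ne U\subseteq W$, such that:

- (a) $g$ satisfies every atom of $Q[W]$ whose variables all lie in $U\cup\partial W$;
- (b) every connected component $S$ of $W\setminus U$ is a piece, and $g$ sends all of $\partial S$ to one element $d$ with $S\in\tau(d)$.

**Definition 2.8** (tile). A *tile* for a rule $A\sqsubseteq\langle P\rangle(B_v)_v$ is a typed structure $(P,\tau)$ with $B_v\in\tau(v)$ for all $v$, such that:

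- (T1) no forbidden CQ has a splitting over it;
- (T2) if a piece $W$ has a splitting over it that sends $\partial W$ to the root, then $W$ belongs to the type of the root.

A set $\Theta$ of types is *good* if for every $t\in\Theta$, every rule with left-hand side in $t$ has a tile with root type $t$ and all types in $\Theta$.

Let $H_0$ be the structure on the individual names of the ABox whose edges are the positive role assertions. A *base* over $\Theta$ is a typed structure $(H_0,\tau)$ with types in $\Theta$ that satisfies the ABox and (T1).

**Lemma 2.9.** *The rule system has a model iff there is a base over some good set.*

*Proof ($\Rightarrow$).* Let $\mathcal I$ be a model. Let $\mathrm{tp}(d)$ contain the concept names true at $d$, and the pieces $S$ for which some match of $Q[S]$ in $\mathcal I$ sends $\partial S$ to $d$. Let $\Theta$ be the set of these types.

Consider a homomorphism $h\colon H\to\mathcal I$ and a splitting $g$ of $W$ over $(H,\mathrm{tp}\circ h)$. Each atom of $Q[W]$ is either covered by (a) or lies in $Q[S]$ for a component $S$ of $W\setminus U$. By (b), $Q[S]$ has a match that agrees with $h\circ g$ on $\partial S$. Thus $h\circ g$ extends to a match of $Q[W]$ in $\mathcal I$.

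Taking for $h$ a witness of a rule, we obtain (T1) and (T2), so $\Theta$ is good. Taking $h(a)=a^{\mathcal I}$, we obtain a base. ∎

*Proof ($\Leftarrow$).* Start with the base and proceed in stages. At every newly created element $d$, and for every rule with left-hand side in $\tau(d)$, attach a fresh copy of a tile over $\Theta$ with root type $\tau(d)$. The limit $\mathcal I$ satisfies all GCIs. It satisfies the ABox too, since patterns have no loops at their roots. It remains to exclude the forbidden CQs.

Call the base and the attached copies *blocks*, and let $\mathrm{New}(G)$ be the set of elements created in the block $G$. Let $\mathrm{Below}(d)$ consist of the elements created in blocks attached at $d$, in blocks attached at those elements, and so on. Put
$$\mathrm{Cone}(G)=\bigcup_{d\in \mathrm{New}(G)}\big(\{d\}\cup\mathrm{Below}(d)\big).$$
The only outside neighbour of $\mathrm{Below}(d)$ is $d$. The only outside neighbour of $\mathrm{Cone}(G)$ is the attachment point of $G$, if there is one.

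We will use the following observation twice.

> $(*)$ Let $W$ be connected, and let $h$ be a match of $Q[W]$ that sends $W$ into $\mathrm{Cone}(G)$ and $\partial W$ to the attachment point of $G$. Suppose that $U=W\cap h^{-1}(\mathrm{New}(G))$ is non-empty. Then the restriction of $h$ to $U\cup\partial W$ satisfies (a) over $G$. Moreover, for each component $S$ of $W\setminus U$ there is $d\in\mathrm{New}(G)$ with $h(S)\subseteq\mathrm{Below}(d)$ and $h(\partial S)=\{d\}$.

For the first assertion, an edge between elements of $G$ with an end in $\mathrm{New}(G)$ belongs to $G$, again because there are no loops at roots. For the second, $h(S)$ is connected, so it lies in a single set $\mathrm{Below}(d)$. The set $\partial S$ is non-empty since $W$ is connected. It is sent to elements of $G$ adjacent to $\mathrm{Below}(d)$, that is, to $d$.

*Claim. If $W$ is connected and a match $h$ of $Q[W]$ has $h(W)\subseteq \mathrm{Below}(d)$ and $h(\partial W)=\{d\}$, then $W$ is a piece and $W\in\tau(d)$.*

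The image of $h$ lies in a finite cactus rooted at $d$, so $W$ is a piece. We argue by induction on $|W|$. By connectedness, $h(W)\subseteq\mathrm{Cone}(G)$ for one block $G$ attached at $d$. A variable of $W$ adjacent to $\partial W$ is sent into $\mathrm{New}(G)$, so $(*)$ applies. By the induction hypothesis for the components of $W\setminus U$, the restriction of $h$ is a splitting over $G$. Now (T2) gives $W\in\tau(d)$, proving the claim.

Suppose that a forbidden CQ has a match. Among the blocks that create an element of its image, take a block $G$ of the earliest stage. The image is connected and avoids the attachment point of $G$, so it lies in $\mathrm{Cone}(G)$. By $(*)$ and the claim, the CQ has a splitting over $G$. This contradicts (T1). ∎

**Corollary 2.10.** *If $\Gamma$ is selfless, then UCQ entailment for $\mathcal{ALC}(\Gamma)$ is in ExpTime.*

*Proof.* We test each rule system from Lemma 2.4. By Lemma 2.6 types have polynomial size, so there are exponentially many types and exponentially many typings of each pattern and of $H_0$. Conditions (T1) and (T2) are checked by trying all maps. Repeatedly deleting types that lack a required tile yields the largest good set. We then search for a base over it and apply Lemma 2.9. ∎

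### 2.5 Step IV: Imitating self-loops

Fix cacti $Y,Z$ and a word $w$ of length $n$ with the following properties. In $Z$, the word labels a walk $z_0,\dots,z_n$ from the root to the root. In $Y$, it labels a walk $y_0,\dots,y_n$ from the root to another element, the *tip* of $Y$. Properties (P1) and (P2) below are needed only in Section 3.

**Lemma 2.11.** *Given an $\mathcal{ALC}_{\mathsf{Self}}$-KB $\mathcal K$ without negated role assertions and a CQ $q$, one can compute in polynomial time a CQ $q'$ and a KB $\mathcal K'$, made of $\mathcal{ALC}$ axioms and of rules that come from the pattern copies in $Y$ and $Z$, such that the following holds. If $\mathcal K\models q$, then $\mathcal K'\models q'$. If $\mathcal K\not\models q$, then $\mathcal K'$ and $q'$ have a finite countermodel. Moreover:*

- *(P1) Every GCI of $\mathcal K'$ has a concept name as a conjunct of its left-hand side, and every variable of $q'$ occurs in a concept atom.*
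- *(P2) In the finite countermodel, the witnesses of each rule can be chosen so that no element is the image of two different nodes of the pattern. For a rule coming from $Z$, they also have pairwise disjoint images.*

*Construction.* By naming subconcepts we may assume that $\mathcal K$ consists of:

- propositional GCIs, and GCIs $A\sqsubseteq\exists r.B$ and $A\sqsubseteq\forall r.B$;
- the axiom $\mathrm{Loop}_r\equiv\exists r.\mathsf{Self}$ for each role name $r$ in $\mathcal K$ or $q$;
- assertions $A(a)$, and assertions $r(a,b)$ with distinct names $a,b$.

Take fresh concept names $\mathrm{Main}$ and $N_{r,j,i}$, for $1\le j\le5$ and $0\le i\le n$. Let $E_r(x_0,x_{5n})$ be the CQ stating that $w^5$ labels the walk $x_0,\dots,x_{5n}$, that both ends satisfy $\mathrm{Main}$, and that $x_{(j-1)n+i}$ satisfies $N_{r,j,i}$. The variables $x_{(j-1)n},\dots,x_{jn}$ form its *$j$-th segment*. We obtain $q'$ from $q$ by adding $\mathrm{Main}(x)$ for every variable $x$, and replacing each atom $r(x,y)$ by $E_r(x,y)$ with fresh inner variables.

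We use two gadgets for each $r$.

- The *$r$-edge gadget* is a row of five copies of $Y$, the tip of each being the root of the next. In the $j$-th copy, $y_i$ is labelled $N_{r,j,i}$. The first root is the *source* and the last tip is the *target*.
- The *$r$-loop gadget* is a copy of $Z$ in which $z_i$ is labelled $N_{r,j,i}$ for all $j$. Its root is both source and target.

Sources and targets are labelled $\mathrm{Main}$. Both gadgets are cacti, and in both $E_r$ leads from the source to the target.

To *describe* a gadget, we take a fresh name $F_v$ for each of its elements $v$ and add $F_v\sqsubseteq N$ for each label $N$ of $v$. For each pattern copy $P$ in the gadget, with root $u$, we add the rule $F_u\sqsubseteq\langle P\rangle(F_v)_{v\in P}$. In a model of these axioms, each element of $F_{\mathrm{source}}$ is the image of the source under a homomorphism of the gadget that sends every $v$ into $F_v$.

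The KB $\mathcal K'$ is obtained as follows.

1. A propositional GCI $C\sqsubseteq D$ becomes $\mathrm{Main}\sqcap C\sqsubseteq D$.
2. For each $A\sqsubseteq\exists r.B$, describe the $r$-edge gadget with new names, and add $\mathrm{Main}\sqcap A\sqsubseteq F_{\mathrm{source}}$ and $F_{\mathrm{target}}\sqsubseteq B$.
3. For each $r$, describe the $r$-loop gadget and add $\mathrm{Main}\sqcap\mathrm{Loop}_r\sqsubseteq F_{\mathrm{source}}$.
4. For each $A\sqsubseteq\forall r.B$, express that $A(x)\wedge E_r(x,y)$ implies $B(y)$. To do so, let $D_k$ be the conjunction of the concept names that $E_r$ puts on $x_k$. With fresh names $X_k$, add $A\sqcap D_0\sqsubseteq X_0$ and $X_{5n}\sqsubseteq B$. If the $k$-th letter of $w^5$ is $s$, add $X_{k-1}\sqsubseteq\forall s.(\neg D_k\sqcup X_k)$. If it is $s^-$, add $D_k\sqcap\exists s.X_{k-1}\sqsubseteq X_k$.
5. Keep the assertions $A(a)$, and add $\mathrm{Main}(a)$ for each individual name $a$ of $\mathcal K$. Replace $r(a,b)$ by the atoms of $E_r(a,b)$, with fresh individual names for the inner variables.

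Property (P1) holds by inspection.

*Proof (from $\mathcal K'$ to $\mathcal K$).* Let $\mathcal J$ be a countermodel for $\mathcal K'$ and $q'$. Define $\mathcal I$ on the pairs $(d,i)$, where $d\in\mathrm{Main}^{\mathcal J}$ and $i$ is $0$, $1$ or an individual name of $\mathcal K$. Concept names are read off the first coordinate, and $a^{\mathcal I}=(a^{\mathcal J},a)$. Distinct pairs $(d,i)$ and $(e,j)$ form an $r$-edge iff $\mathcal J\models E_r(d,e)$. The pair $(d,i)$ has an $r$-loop iff $d\in\mathrm{Loop}_r^{\mathcal J}$.

The axioms for $\mathrm{Loop}_r$ hold by definition. By item 3, every $r$-edge of $\mathcal I$, loops included, projects to a pair satisfying $E_r$. Items 1, 2, 4 and 5 then give $\mathcal I\models\mathcal K$. A match of $q$ in $\mathcal I$ would project to a match of $q'$ in $\mathcal J$, so $\mathcal I$ is a countermodel. ∎

*Proof (from $\mathcal K$ to $\mathcal K'$).* If $\mathcal K\not\models q$, Fact 1.2 gives a finite countermodel $\mathcal I$. Build $\mathcal J$ by deleting all edges of $\mathcal I$ and labelling its elements $\mathrm{Main}$. For each $(d,e)\in r^{\mathcal I}$, including $d=e$, insert a fresh $r$-edge gadget with source $d$ and target $e$. At each $d\in\mathrm{Loop}_r^{\mathcal I}$, also attach a fresh $r$-loop gadget. We claim that
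$$\mathcal J\models E_r(d,e)\quad\text{iff}\quad(d,e)\in r^{\mathcal I}.\tag{1}$$

The direction from right to left is clear. For the other, call each inserted copy of $Y$ or $Z$, in a gadget for any role name, a *part*. Every edge of $\mathcal J$ lies within a part. Consider three families of sets, where $c$ ranges over the elements of $\mathcal I$:

- the sets $\mathrm{Out}(c)$, made of $c$, its $r$-loop gadget if any, and the first two parts of all $r$-edge gadgets with source $c$;
- the sets $\mathrm{In}(c)$, made of $c$, its $r$-loop gadget if any, and the last two parts of all $r$-edge gadgets with target $c$;
- the *middles*, namely the third parts of $r$-edge gadgets and the $r$-loop gadgets.

Within each family the sets are pairwise disjoint, and no part meets two of them. This is the reason for using five copies of $Y$. Hence a walk inside the union of a family stays in one member.

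The label $N_{r,j,i}$ occurs only in the first family for $j\le2$, only in the second for $j\ge4$, and only in middles for $j=3$. So a match of $E_r(d,e)$ has its first two segments in $\mathrm{Out}(d)$, its last two in $\mathrm{In}(e)$, and its third in a middle that meets both sets. If this middle is a third part, its gadget has source $d$ and target $e$. If it is the loop gadget at $c$, then $d=c=e$ and $c\in\mathrm{Loop}_r^{\mathcal I}$. Either way $(d,e)\in r^{\mathcal I}$, which proves (1). In particular $q'$ has no match in $\mathcal J$.

It remains to interpret the auxiliary symbols. For item 2, choose for each $d\in A^{\mathcal I}$ one $r$-edge gadget leading from $d$ into $B^{\mathcal I}$. For item 3, choose all $r$-loop gadgets. Let $F_v$ hold at the copies of $v$ in the chosen gadgets. Interpret the names $X_k$ as the least sets satisfying the GCIs that have them on the right. Then $X_{5n}\sqsubseteq B$ holds by (1). Finally, place the fresh individual names along the appropriate edge gadgets. We get $\mathcal J\models\mathcal K'$.

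For (P2), take the witnesses inside the chosen gadgets. Only sources and targets have been identified with anything, and a pattern copy contains at most one such node. Moreover, distinct $r$-loop gadgets are disjoint. ∎

### 2.6 Step V: The dichotomy

We can now state the main theorem.

**Theorem 2.12.** *Let $\Gamma$ be any pattern set. CQ entailment and UCQ entailment for $\mathcal{ALC}(\Gamma)$, both finite and unrestricted, are ExpTime-complete if $\Gamma$ is selfless, and 2ExpTime-complete otherwise.*

*Proof.* By Fact 1.2 the two semantics coincide and the problems are in 2ExpTime. For selfless $\Gamma$, use Corollary 2.10 and the lower bound for $\mathcal{ALC}$. Otherwise, use Lemma 2.11 and Fact 1.1. ∎

Since ExpTime $\neq$ 2ExpTime, the two cases are separated unconditionally. Most DLs allow any role name in any position of a constructor. For them the criterion becomes explicit.

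**Lemma 2.13.** *The set of all levelled patterns is selfless. If a pattern $P$ uses a single role name $r$ and is not levelled, then no pattern set containing $P$ is selfless.*

*Proof.* A cactus of levelled patterns is levelled, and a walk from its root ends at the level given by the net length. So closed words have net length $0$ and open words do not.

For the second statement, suppose first that the root of $P$ has an incoming edge from some $y$. If $y$ is the root, then $r$ is closed and open. Otherwise $r^-r$ is closed, and attaching a fresh $r$-edge at $y$ shows that it is open.

Suppose now that the root has no incoming edge. Call a walk from the root of $P$ *regular* if the conditions "it ends at the root" and "its net length is $0$" are both true or both false. If all proper prefixes of a walk are regular, then neither the walk nor any prefix has negative net length. Indeed, the first step to $-1$ would follow an edge backwards from the root.

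If all walks from the root were regular, any two with the same end would have the same net length, and $P$ would be levelled. So take a shortest walk that is not regular. Its word also labels a walk from the root of a long directed $r$-path, and that walk ends at the root iff the net length is $0$. Exactly one of the two walks ends at the root, so the word is closed and open. ∎

**Theorem 2.14.** *Let $\Gamma$ be a pattern set closed under all, not necessarily injective, substitutions of role names. Then (finite) (U)CQ entailment for $\mathcal{ALC}(\Gamma)$ is ExpTime-complete if every pattern of $\Gamma$ is levelled, and 2ExpTime-complete otherwise.*

*Proof.* Replacing all role names by $r$ does not affect being levelled. Apply Lemma 2.13 and Theorem 2.12. ∎

Thus among these logics there is a largest one with ExpTime query entailment, namely $\mathcal{ALC}$ with all levelled patterns. Its patterns have unbounded treewidth, and by Example 2.3 it is not locally-forward.

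## 3 Query entailment with first-order constructors

We now turn to constructors given by their semantics. A *constructor* $\Phi$ is an isomorphism-closed class of rooted structures over a finite signature $\sigma$ of role and concept names. Substituting arbitrary role names $\bar r$ and concepts $\bar C$ for the symbols of $\sigma$ gives a concept $\Phi(\bar r,\bar C)$. It holds at $d$ if the $\sigma$-structure defined by $\bar r$ and $\bar C$, rooted at $d$, belongs to $\Phi$. A constructor is *first-order* if it is defined by a first-order formula $\varphi(x)$.

### 3.1 Constructors preserved under homomorphisms

A first-order constructor preserved under homomorphisms is defined by an existential positive formula, and hence by a finite disjunction of rooted CQs. Unlike patterns, these CQs may be disconnected and need not have an argument at every node.

As in [SY80], we take the disjunction to be *reduced*. This means that there is no root-preserving homomorphism between different disjuncts, and that every root-preserving endomorphism of a disjunct is an automorphism. The constructor is *levelled* if in each disjunct the connected component of the root is levelled.

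**Theorem 3.1.** *Extend $\mathcal{ALCH}$ by finitely many first-order constructors preserved under homomorphisms. Then (finite) (U)CQ entailment is ExpTime-complete if all of them are levelled, and 2ExpTime-complete otherwise.*

*Proof (upper bounds).* By Fact 1.2 only the levelled case needs an argument. Name all subconcepts, so that constructors are applied to concept names only. For each component of an instantiated disjunct that does not contain the root, guess whether it has a match. If so, add it to the ABox with fresh individual names. If not, add it to the query as a disjunct. For each of the exponentially many guesses, the constructors reduce to Boolean combinations of concept names and levelled pattern concepts.

Apply Lemma 2.4, carrying the role inclusions along. Then close the positive role assertions and the patterns of the rules under the inclusions, and drop the inclusions. Closing only adds parallel edges, so the patterns remain levelled. No model is lost. Conversely, if the new system has a model, then the one built in Lemma 2.9 satisfies the inclusions, because each block does. We conclude by Lemma 2.13 and the algorithm of Corollary 2.10. ∎

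*Proof (lower bound).* We adapt the argument by which constants are added to cores in constraint satisfaction [BJK05]. Let $M$, with root $a$, be a disjunct of a constructor $\Phi$ whose root component is not levelled. Let $P$ be this component, with concept names erased and all role names replaced by $r$. Lemmas 2.13 and 2.11 reduce the problem of Fact 1.1 to pairs $\mathcal K',q'$ whose only non-$\mathcal{ALC}$ axioms are rules $A\sqsubseteq\langle P\rangle(B_v)_v$.

For each such rule take a fresh copy of $\sigma$ and fresh names $L_u$ for $u\in M$, declared pairwise disjoint. Replace the rule by the following axioms, where $u\in M$, $v\in P$, and $s$ and $C$ range over the role and concept names of the copy:
$$\exists s.\top\sqsubseteq\bigsqcup_{u'\in M}L_{u'},\qquad L_u\sqsubseteq\forall s.\bigsqcup_{(u,u')\in s^M}L_{u'},\qquad C\sqsubseteq\bigsqcup_{u'\in C^M}L_{u'},$$
$$A\sqsubseteq L_a\sqcap\Phi(\sigma),\qquad L_v\sqsubseteq B_v,\qquad s\sqsubseteq r.$$

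These axioms entail the rule. At an element of $A$, some disjunct $M'$ has a match $h$. Every non-root node of $M'$ occurs in an atom, so the whole image is labelled. Composing $h$ with the labelling gives a root-preserving homomorphism $\pi\colon M'\to M$. As the disjunction is reduced, $M'=M$ and $\pi$ is an automorphism. Then $h\circ\pi^{-1}$ sends every $u$ into $L_u$, and its restriction to $P$ is a witness.

Conversely, take the finite countermodel of Lemma 2.11. Extend each chosen witness to a copy of $M$, using fresh elements for the other components. Add the $\sigma$-facts and labels of $M$ on this copy, together with the implied $r$-edges. By (P2) no element receives two labels for the same rule, so the new axioms hold. The additional $r$-edges join fresh elements only. By (P1), $\mathcal K'$ still holds and $q'$ still has no match. ∎

### 3.2 Number restrictions: a converse to the spoiler technique

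Diamonds are harmless in Section 2 because different witnesses can be kept apart. Number restrictions can force them to overlap, and then unravelling becomes the dividing line.

A *path* in a rooted structure $(M,a)$ is a sequence of elements that starts at $a$ and follows edges forwards. A constructor $\Phi$ has *horizon* $\ell$ if membership of $(M,a)$ depends only on the substructure induced by the ends of paths of length at most $\ell$. We fix one such $\ell$ for each constructor of finite horizon. These constructors may use negation, equality and counting freely.

The *unravelling* $\mathrm{Unr}(M,a)$ is the tree of paths of length at most $\ell$. A path satisfies the concept names of its end, and is joined to each one-step extension by the roles of that step. We call $(M,a)$ a *counterexample* for $\Phi$ if exactly one of $(M,a)$ and $\mathrm{Unr}(M,a)$ belongs to $\Phi$.

A *$(\gamma,\alpha,\beta)$-lasso* is a pattern made of a directed *stem* of length $\gamma$ starting at the root, followed by two directed *branches* of lengths $\alpha\le\beta$ with a common end. No other nodes coincide, and every edge carries one role name. We require $\beta\ge1$ and $(\alpha,\beta)\ne(1,1)$. For $\alpha=0$ the second branch is a directed cycle.

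**Lemma 3.2.** *Let $\Phi$ have finite horizon and a finite counterexample. There are $\gamma,\alpha,\beta$ such that for every $k\geq1$ and every rule whose pattern is a $(\gamma,\alpha,\beta)$-lasso, one can compute a set $\mathcal T$ of GCIs of $\mathcal{ALCN}^\cap$ with $\Phi$, in time polynomial in $k$ and the size of the rule, with these properties.*

1. *$\mathcal T$ entails the rule.*
2. *Suppose that a finite model of the rule has a choice of injective witnesses in which each image meets fewer than $k$ others. Then adding finitely many elements and interpreting the fresh symbols, without changing the old ones, turns it into a model of $\mathcal T$.*

*Proof.* A *meeting* is a pair of distinct paths of length at most $\ell+1$ with the same end. Without meetings, the substructure within the horizon is isomorphic to the unravelling. So every counterexample has a meeting. Fix a finite counterexample $(M,a)$ with the fewest meetings, and in it a meeting $\{p,p'\}$ whose set of prefixes is smallest.

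No other pair of these prefixes has a common end. Such a pair would be a meeting with fewer prefixes, unless $p$, say, is a prefix of $p'$ and the pair is $\{p'',p'\}$. In that case $\{p'',p\}$ would be a meeting with fewer prefixes. Hence $p$ and $p'$ trace a lasso in $M$, and this defines $\gamma,\alpha,\beta$.

Given a rule $A\sqsubseteq\langle P\rangle(B_v)_v$, identify the nodes of $P$ with those of this lasso. Take a fresh copy of $\sigma$ and fresh pairwise disjoint names $L_u$ for $u\in M$, and write:

- (i) $L_u\sqsubseteq C$ or $L_u\sqsubseteq\neg C$, according to $M$, for each concept name $C\in\sigma$;
- (ii) $L_u\sqsubseteq\exists\big(\bigcap\{s\mid(u,u')\in s^M\}\big).L_{u'}$ for each successor $u'$ of $u$;
- (iii) $L_u\sqsubseteq({\le}\,n_{u,s}\,s)$ for each role name $s\in\sigma$, where $u$ has $n_{u,s}$ $s$-successors in $M$;
- (iv) $L_a\sqsubseteq\Phi(\sigma)$ if $(M,a)\in\Phi$, and $L_a\sqsubseteq\neg\Phi(\sigma)$ otherwise;
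- (v) $L_v\sqsubseteq B_v$ for $v\in P$, and $L_v\sqsubseteq\exists(s\cap f).L_{v'}$ for each $f$-edge $(v,v')$ of $P$, with some $s$ such that $(v,v')\in s^M$.

The set $\mathcal T$ consists of $k$ versions of these axioms, each with its own fresh symbols, and of $A\sqsubseteq L_a^1\sqcup\dots\sqcup L_a^k$.

For the first property, let $b$ satisfy $L_a$ in one version. By (i)–(iii), the labelling maps the $\sigma$-successors of an element of $L_u$ bijectively to the successors of $u$, with the same roles and concept names. Thus paths from $b$ correspond bijectively to paths from $a$.

Let $M'$ be the finite $\sigma$-structure induced by the ends of paths of length at most $\ell+1$ from $b$. Its unravelling is isomorphic to that of $(M,a)$, so by (iv) it is a counterexample. Its meetings project injectively to meetings of $M$. By minimality, every meeting of $M$ arises in this way. Hence the paths corresponding to $p$ and $p'$ have the same end. Since successors are determined by their labels, (v) makes these two paths a witness at $b$.

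For the second property, colour the witnesses greedily with $k$ colours so that images of the same colour are disjoint. Complete each image to a copy of $M$ with fresh elements, using the symbols of its colour. Each version of $\sigma$ then describes disjoint copies of $M$ and isolated elements, so $\mathcal T$ holds. ∎

**Lemma 3.3.** *If $\Phi$ has finite horizon and a finite counterexample, then finite and unrestricted CQ entailment are 2ExpTime-hard for $\mathcal{ALCN}^\cap$ extended by $\Phi$.*

*Proof.* Take $\gamma,\alpha,\beta$ from Lemma 3.2.

*Case $\alpha<\beta$.* Let $Z$ be the lasso with all edges labelled $r$, and let $Y$ be the directed $r$-path of length $\gamma+\beta$. The word $r^{\gamma+\beta}(r^-)^{\gamma+\alpha}$ leads back to the root in $Z$, and to depth $\beta-\alpha>0$ in $Y$. Apply Lemma 2.11. The rules from $Y$ are $\mathcal{ALC}$ axioms. By (P1) and (P2), those from $Z$ can be replaced using Lemma 3.2 with $k=1$.

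*Case $\alpha=\beta\ge2$.* We build a grid, in the spirit of the undecidability proofs for feature agreements [BBN+93]. A *domino system* consists of finitely many dominoes, an initial domino $t_0$, compatibility relations $H$ and $V$, and sets of *right* and *top* dominoes. We require that $V$-related dominoes agree on being right, and $H$-related ones on being top.

A *solution* is a compatible covering of a rectangle of finite or infinite width and height, with $t_0$ at the origin. Right dominoes occur exactly in the last column and top dominoes exactly in the last row, and not at all if that column or row does not exist.

Fix a Turing machine deciding a 2ExpTime-complete language. Use the usual encoding of configurations by rows [vEB97], with the top row being the accepting one. It maps each input, in polynomial time, to a system that has a finite solution if the input is accepted, and no solution otherwise.

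Take roles $f_0,\dots,f_{\alpha-1}$ with $\top\sqsubseteq({\le}\,1\,f_i)$, and the words $\mathsf h=f_0$ and $\mathsf v=f_1\cdots f_{\alpha-1}$. For a word $c$, write $\exists c.C$ for the nested existential restriction. Treat dominoes as pairwise disjoint concept names, and let $\mathrm{Inner}$ be the union of those that are neither right nor top. The KB further contains:

- the assertion $(\exists\mathsf h^\gamma.t_0)(a)$;
- $t\sqsubseteq\exists\mathsf h.\bigsqcup_{(t,t')\in H}t'$ for each $t$ that is not right;
- $t\sqsubseteq\exists\mathsf v.\bigsqcup_{(t,t')\in V}t'$ for each $t$ that is not top;
- $\exists c.\mathrm{Inner}\sqsubseteq A_c$ and $A_c\sqsubseteq\langle P_c\rangle(B,\dots,B)$ for each word $c$ of length $\gamma$ over the $f_i$. Here $A_c$ and $B$ are fresh, and $P_c$ is the lasso with stem $c$ and branches $\mathsf{hv}$ and $\mathsf{vh}$.

In a model, call the $\mathsf h^\gamma$-successor of $a$ the origin. Every element reachable from the origin by the $f_i$ has an incoming path of length $\gamma$. If it satisfies $\mathrm{Inner}$, the rules and functionality make its $\mathsf{hv}$- and $\mathsf{vh}$-successors equal. Following $\mathsf h$ from the origin gives a first row, and repeatedly following $\mathsf v$ gives a solution.

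Conversely, a finite solution gives a finite model. It is the grid with subdivided vertical edges and a path of length $\gamma$ leading to the origin, with $B$ true everywhere and $A_c$ equal to $\exists c.\mathrm{Inner}$. Its witnesses are injective. As the degree is at most $4$, each image meets fewer than $k$ others, for a constant $k$. So Lemma 3.2 lets us replace the rules. The added elements have no $f_i$-edges and no dominoes, so they satisfy the remaining axioms.

The resulting KB has a finite model if the input is accepted, and no model otherwise. For a fresh concept name $G$, it therefore entails $G(x)$, in either semantics, iff the input is rejected. ∎

**Theorem 3.4.** *Extend $\mathcal{ALCN}^\cap$ by finitely many first-order constructors of finite horizon.*

1. *If none of them has a finite counterexample, finite (U)CQ entailment is ExpTime-complete. If none has any counterexample, so is unrestricted (U)CQ entailment.*
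2. *If one of them has a finite counterexample, finite and unrestricted CQ entailment are 2ExpTime-hard.*

*Proof.* The second part is Lemma 3.3. For the first, let $\mathcal{ALCQ}b$ be $\mathcal{ALC}$ with qualified number restrictions over safe Boolean combinations of roles. On trees of depth at most $\ell$, every first-order formula evaluated at the root is equivalent to a graded modal formula of depth at most $\ell$ [Ott19, Lemma 2.4 and Corollary 1.7]. Treating each non-empty set of roles as one edge colour, we obtain an $\mathcal{ALCQ}b$ concept that agrees with $\Phi$ on all unravellings. This concept does not distinguish a structure from its unravelling. It therefore agrees with $\Phi$ on every structure that is not a counterexample.

After naming subconcepts, we replace the constructors by these fixed concepts in polynomial time. Finite and unrestricted UCQ entailment for $\mathcal{ALCQ}b$ are in ExpTime, by the results of [Bed21, BR23] for $\mathcal{ALCSCC}$ and $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$ respectively. Hardness is inherited from $\mathcal{ALC}$. ∎

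So for the logics of Theorem 3.4, the spoiler technique already covers every case in which finite entailment is in ExpTime. Without counting, Theorem 2.14 gives ExpTime logics beyond the locally-forward ones. The diamond illustrates both sides. It is harmless alone, as are number restrictions, but adding it to $\mathcal{ALCN}^\cap$ makes entailment 2ExpTime-hard.

We leave two questions open. One is whether selflessness is decidable for finitely many additional patterns over fixed role names. The other is the complexity of unrestricted entailment in Theorem 3.4 when counterexamples exist but are all infinite.
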